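# The Partition Function Beyond the Tail Index: Laws of Large Numbers for Moments That Do Not Exist

Claude

*Autonomous unpublished manuscript*

**Summary.** When the order $q$ of the partition function exceeds the tail index $\alpha$, a few large observations take over and the scaling function breaks. We ask what is hidden under their contribution, assuming that the normalized block sums have a nondegenerate strictly stable or normal limit.

For independent data and $\alpha<q<\min(2\alpha,\alpha+1)$, removing the sample moment leaves a deterministic power law. If $\alpha<2$, its coefficient is the analytic continuation of a stable moment that is itself infinite.

Differences of higher order, formed from unions of $k$ blocks, reach every $q$. We prove a law of large numbers for them under exponential strong mixing. For independent data and $q$ outside a discrete set, we find their exact rate of growth. Outside that set, their scaling function is linear on any prescribed bounded range once $k$ is large enough.

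*Keywords:* partition function, scaling function, heavy tails, analytic continuation, spurious multifractality

## 1. Introduction

The partition function $S_q(n,t)$ of a sample of size $n$ is the average $q$-th absolute power of its sums over blocks of length $t$. The slope of $\ln S_q(n,t)$ against $\ln t$ is the scaling function, and a bend in it is commonly read as a sign of multifractality. Heavy tails bend it too (Chechkin and Gonchar, 2000; Nakao, 2000; Heyde and Sly, 2008). Grahovac, Jia, Leonenko and Taufer (2015) computed the growth rate of $S_q(n,n^s)$ for weakly dependent data with tail index $\alpha$. Their scaling function breaks at $q=\alpha$, and for $\alpha\le2$ it is flat afterwards. Grahovac and Leonenko (2014) and Zamparo (2017) study this apparent multifractality further.

These results describe the leading term. On the flat part, for independent data, that term is just $t$ times the sample moment of the raw data, in which the blocks play no role. What is the next term? Is the scaling of the block sums lost beyond $q=\alpha$, or only covered?

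In Section 2 we show that it is only covered. For independent standard Cauchy data, $1<q<2$ and $t=\lfloor n^s\rfloor$ with $0<s<1$, our first theorem gives
$$\frac{S_q(n,t)-tS_q(n,1)}{t^q}\overset{P}{\to}\frac1{\cos(\pi q/2)} .$$
The limit is the formula for $E|X|^q$, valid for $q<1$, evaluated where this moment is infinite. We then determine, for independent data, how far linear combinations of ordinary partition functions can go. Differences of higher order go further, also under strong mixing.

The closest work on such questions concerns power variations. Lépingle (1976) identified their limit as a sum over jumps. The error was studied by Jacod (2008), where it comes from a Brownian component, and by Diop, Jacod and Todorov (2013) for pure jump processes and $q=2$. Aït-Sahalia and Jacod (2009) and Todorov and Tauchen (2010) compare two sampling frequencies.

Two of our tools are borrowed. Gaining moments by multiplying powers of adjacent increments is the idea of multipower variation (Barndorff-Nielsen and Shephard, 2004), and our upper bounds pass through such products. Subtracting $|x|^q+|y|^q$ from $|x-y|^q$ for the same purpose is familiar from distance covariance (see Janson, 2021). To our knowledge, the continued moment inside the partition function and the ranges and rates found below are new.

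In Section 3 we build a scaling function from which the break caused by heavy tails can be removed. Section 4 gives examples, including a cascade whose curvature survives. Section 5 is a summary and Section 6 contains the proofs.

## 2. The partition function and its differences

Write $T_t=X_1+\dots+X_t$, $B_i=T_{it}-T_{(i-1)t}$ and
$$S_q(n,t)=\frac1{\lfloor n/t\rfloor}\sum_{i=1}^{\lfloor n/t\rfloor}|B_i|^q,\qquad q>0 .$$
Throughout, $t=t_n$ is an integer sequence with $\ln t/\ln n\to s\in(0,1)$. We put $\bar F(x)=P(|X_1|>x)$ and make two assumptions.

**(A1)** The sequence $(X_j)$ is strictly stationary and its strong mixing coefficients $a(\ell)$ decay exponentially. The tail $\bar F$ is regularly varying with index $-\alpha<0$, and $EX_1=0$ if $\alpha>1$.

**(A2)** Let $H=\max(1/\alpha,1/2)$. There is a positive sequence $b_t$, regularly varying with index $H$ and equal to $\sqrt t$ if $\alpha>2$, such that $T_t/b_t$ converges in distribution to a nondegenerate $Y$.

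Assumption (A1) is the setting of Grahovac et al. (2015), whose growth rate can be written as
$$R_\alpha(q,s)=\max\{sqH,\ s-1+q/\alpha\}.$$
For independent data, (A2) holds if $\alpha\ge2$. It holds for $\alpha<2$ if $P(X_1>x)/\bar F(x)$ converges and, when $\alpha=1$, the law is symmetric. For dependent data see Bartkiewicz et al. (2011). The assumption excludes sequences such as $\xi_j-\xi_{j-1}$, whose block sums do not grow.

By Lemma 3 below, $Y$ is strictly stable. Hence $Ee^{iuY}=\exp(-\lambda u^{1/H})$ for $u>0$, with $\operatorname{Re}\lambda>0$. Define the meromorphic function
$$M(q)=\frac2\pi\,\Gamma(q)\,\Gamma(1-qH)\sin\frac{\pi q}2\;|\lambda|^{qH}\cos(qH\arg\lambda). \tag{1}$$
It is classical that $M(q)=E|Y|^q$ for $0<q<1/H$ (Zolotarev, 1986). If $\alpha\ge2$, then $Y$ is normal and this holds for all $q>0$. If $\alpha<2$, then $M$ has a pole at $\alpha$, and $E|Y|^q=\infty$ from there on.

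**Theorem 1.** *Let the data be independent and satisfy (A1) and (A2). If $\alpha<q<\min(2\alpha,\alpha+1)$, then*
$$S_q(n,t)=t\,S_q(n,1)+\big(M(q)+o_P(1)\big)\,b_t^q .$$

Thus the two branches of $R_\alpha$ come from two terms that are added together. For $\alpha<2$ the second is never the larger in this range, but it is still present.

To see the mechanism, cut a block into halves with sums $x$ and $y$. A single huge observation cancels to first order in $|x+y|^q-|x|^q-|y|^q$, so this difference has a finite mean for some $q>\alpha$. Repeated halving leads from $|T_t|^q$ to $\sum_{j\le t}|X_j|^q$, and the means form a geometric series.

The cancellation can be iterated. With $x_A=\sum_{j\in A}x_j$, put
$$K_q(x_1,\dots,x_k)=\sum_{\emptyset\ne A\subset\{1,\dots,k\}}(-1)^{k-|A|}|x_A|^q .$$

**Definition 1.** With $m=\lfloor n/(kt)\rfloor$, the *partition function of difference order $k$* is
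$$D_{k,q}(n,t)=\frac1m\sum_{i=1}^mK_q(B_{(i-1)k+1},\dots,B_{ik}). \tag{2}$$

Then $D_{1,q}=S_q$. Once an incomplete last group is discarded, $D_{2,q}(n,t)=S_q(n,2t)-2S_q(n,t)$. We shall need
$$p=\max\Big(\frac qk,\ q-k+1\Big),\qquad w=\max\Big(\frac{2q}k,\ q-k+2\Big),$$
$$\rho_k=s-1+\frac p\alpha+s(q-p)H,\qquad M_k(q)=M(q)\sum_{j=1}^k(-1)^{k-j}\binom kj j^{qH}.$$
Removable singularities of $M_k$ are filled in by continuity.

**Theorem 2.** *Assume (A1), (A2) and*
$$\rho_k<sqH. \tag{3}$$
*If $k\ge2$ and the data are dependent, assume also*
$$(1-s)(w/\alpha-1)<swH. \tag{4}$$
*Then $D_{k,q}(n,t)/b_t^q\overset{P}{\to}M_k(q)$.*

Condition (3) says that $s-1+p/\alpha<spH$. It holds whenever $p<\alpha$, that is, whenever
$$q<\min(k\alpha,\ \alpha+k-1),$$
and for $\alpha\le2$ it is equivalent to this. Condition (4) holds whenever $s\ge1/2$ or $w\le\alpha$. It controls clusters of extremes that are cut by a block boundary.

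Call $q>0$ *regular* if it is not an integer and $\cos(qH\arg\lambda)\neq0$. If $Y$ is symmetric, in particular if $\alpha\ge2$, every non-integer $q$ is regular. For regular $q$ the limit in Theorem 2 is not zero (Lemma 4).

**Theorem 3.** *Let the data be independent and satisfy (A1) and (A2). Let $q$ be regular and $\varepsilon>0$.*

*(a) For every $k\ge1$,*
$$\frac{\ln|D_{k,q}(n,t)|}{\ln n}\overset{P}{\to}\max\{sqH,\rho_k\}=R_\alpha(p,s)+s(q-p)H .$$

*(b) Suppose $\rho_k\ge sqH$. Replace $K_q$ in (2) by $\sum_{A\neq\emptyset}c_A|x_A|^q$, with fixed coefficients that are not all zero. The resulting statistic exceeds $n^{\rho_k-\varepsilon}$ in absolute value with probability tending to one.*

*(c) Suppose $\rho_2\ge sqH$. Fix $c_1,\dots,c_J$, not all zero, and cut the sample to the largest multiple of $J!\,t$. Then $|\sum_jc_jS_q(n,jt)|\ge n^{\rho_2-\varepsilon}$ with probability tending to one.*

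The two expressions in $p$ correspond to two ways of making $K_q$ large. If $q<k$, all $k$ blocks should be large together. If $q>k$, it is best to have one large block, which enters with power $q-k+1$.

Part (b) says that when (3) fails, no other combination of $k$ blocks grows at a lower rate. Part (c) says that, for $\alpha\le2$, ordinary partition functions cannot pass $\min(2\alpha,\alpha+1)$, however many multiples of $t$ are combined. In particular, the expansion in Theorem 1 cannot hold for both $t$ and $2t$ at a regular $q$ above that value.

**Remark 1.** Let the data be independent and $p<\alpha$. By Lemmas 2 and 3, the summands of (2), divided by $b_t^q$, are bounded in $L^r$ for $r<\alpha/p$. The convergence in Theorem 2 therefore holds in $L^1$ and survives conditioning on the order statistics. So if $\bar S_q$ is the partition function averaged over all permutations of the sample, then
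$$b_t^{-q}\sum_{j=1}^k(-1)^{k-j}\binom kj\bar S_q(n,jt)\overset{P}{\to}M_k(q).$$
If $2p<\alpha$, Lyapunov's theorem also shows that $\sqrt m\,(D_{k,q}-ED_{k,q})/b_t^q$ is asymptotically normal. Its limiting variance is that of $K_q$ evaluated at $k$ independent copies of $Y$.

## 3. Applications in heavy tail inference

### 3.1. Scaling function

We use the regression of Grahovac et al. (2015), with $|D_{k,q}|$ in place of $S_q$.

**Definition 2.** For $N\ge3$, let $\hat\tau^{(k)}_{N,n}(q)$ be the least squares slope, with intercept, of $\ln|D_{k,q}(n,\lfloor n^s\rfloor)|/\ln n$ on $s\in\{1/N,\dots,(N-1)/N\}$.

Their limiting scaling function is $\tau(q)=12\int_0^1(s-\frac12)R_\alpha(q,s)\,ds$. For $\alpha\le2$ it equals $\min(q/\alpha,1)$.

**Theorem 4.** *Assume (A1) and (A2), and let $q$ be regular.*

*(a) If $k\ge2Hq$, then $\hat\tau^{(k)}_{N,n}(q)\overset{P}{\to}qH$ for every $N\ge3$.*

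*(b) If the data are independent, then for every $k$,*
$$\lim_{N\to\infty}\operatorname*{plim}_{n\to\infty}\hat\tau^{(k)}_{N,n}(q)=\tau(p)+(q-p)H .$$

For $\alpha\le2$ the limit in (b) is
$$\min\Big\{\frac q\alpha,\quad 1+\Big(1-\frac1k\Big)\frac q\alpha,\quad 1+\frac{k-1}\alpha\Big\}.$$
When $\alpha<1$ and $k\ge2$, it has three linear pieces.

### 3.2. Graphical and estimation methods

Theorem 4 suggests plotting $\hat\tau^{(k)}$ for several values of $k$. Under (A1) and (A2), any break moves out of a given range of $q$ as $k$ increases. Curvature that persists is evidence against these assumptions. Example 3 shows that it can persist.

Two block lengths suffice for estimation. If $q$ is regular and Theorem 2 applies, then $b_{2t}/b_t\to2^H$ gives
$$\hat H=\frac1q\log_2\left|\frac{D_{k,q}(n,2t)}{D_{k,q}(n,t)}\right|\overset{P}{\to}H. \tag{5}$$
For $\alpha\le2$, the statistic $1/\hat H$ thus estimates the tail index consistently from moments of order above it. For $\alpha>2$ the limit is $1/2$ and does not identify $\alpha$.

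## 4. Examples

### 4.1. Example 1: Cauchy data

For independent standard Cauchy data we have $b_t=t$ and $\lambda=1$, so (1) reduces to $1/\cos(\pi q/2)$. Theorem 1 gives
$$S_{3/2}(n,t)-tS_{3/2}(n,1)=(-\sqrt2+o_P(1))\,t^{3/2}.$$
At the pole $q=1$, Theorem 2 gives $D_{2,1}(n,t)/t\to-4\ln2/\pi$ in probability. This can be checked directly from $K_1(x,y)=-2\min(|x|,|y|)\mathbf 1\{xy<0\}$.

### 4.2. Example 2: clustered extremes

Let $X_j=\xi_j+\xi_{j-1}$, where the $\xi_j$ are i.i.d. and symmetric with tail index $\alpha$. Then (A1) and (A2) hold. Take $k=2$, so that $w=q$. If $q\ne1$ and the inequality (4) is strictly reversed, then
$$|D_{2,q}(n,t)|/b_t^q\overset{P}{\to}\infty .$$
So for $k=2$ the extra condition for dependent data is sharp, already for 1-dependent sequences.

### 4.3. Example 3: a multifractal cascade

Let $\mu$ be the dyadic Mandelbrot cascade on $[0,1]$ with weights $W$, where $\ln W\sim N(-v/2,v)$ and $0<v<2\ln2$. Put $X_j=\mu([(j-1)/n,j/n))$, and let $n$, $t$ and $k$ be powers of two. For every non-integer $q$ with $vq^2<2\ln2$,
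$$\log_2\left|\frac{D_{k,q}(n,2t)}{D_{k,q}(n,t)}\right|\overset{P}{\to}\zeta(q)=q-\frac{v\,q(q-1)}{2\ln2}.$$
The limit does not depend on $k$. Differencing leaves this parabola intact, whereas the corresponding limit in (5) is linear in $q$.

## 5. Summary and discussion

The break of the scaling function at the tail index can be removed. Under it lies the same power law as before the break, with the stable moment replaced by its analytic continuation. For independent data with $\alpha\le2$, ordinary partition functions recover this law up to $\min(2\alpha,\alpha+1)$, and unions of $k$ blocks recover it up to $\min(k\alpha,\alpha+k-1)$. Both bounds are optimal in the sense of Theorem 3.

The exact growth rates beyond these bounds are proved only for independent data. Condition (4) is shown to be sharp only for $k=2$. All results are asymptotic, and we have not studied finite sample performance.

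## 6. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $t$. The first lemma collects known inequalities.

**Lemma 1.**

*(a) (Doukhan, 1994, Section 1.4.1, Theorem 2.) Let $Z_1,\dots,Z_L$ be centered and identically distributed, with mixing coefficients at most the exponentially decaying $a(\ell)$. For $r>1$ and $\delta>0$, with $C$ depending only on $r$, $\delta$ and $a(\cdot)$,*
$$E\Big|\sum Z_j\Big|^r\le C\Big(L\|Z_1\|_{r+\delta}^r+\mathbf 1\{r>2\}\,L^{r/2}\|Z_1\|_{2+\delta}^r\Big).$$

*(b) (Volkonskii and Rozanov, 1959.) If $Z_1,\dots,Z_L$ have modulus at most one and depend on successive stretches of data at distance at least $\ell$, then $|E\prod Z_j-\prod EZ_j|\le16La(\ell)$.*

*(c) (Kolmogorov–Rogozin; Petrov, 1995, Chapter 2.) Let $\xi_i$ be independent, and let $L$ of them satisfy $P(|\xi_i|\le x/4)\ge1/2$ and $P(|\xi_i|\ge x)\ge\pi_0$. Then $P(|\sum\xi_i|\le x/4)\le C(L\pi_0)^{-1/2}$.*

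Part (c) follows from the usual form of the inequality because no interval of length $x/2$ meets both sets.

Write $f(x)=|x|^q$ and $\Delta_hf(y)=f(y+h)-f(y)$, so that $K_q(x)=\Delta_{x_1}\cdots\Delta_{x_k}f(0)$. For positive $x_j$ and real $q>0$,
$$K_q(x)=q(q-1)\cdots(q-k+1)\int_0^{x_1}\!\!\cdots\!\int_0^{x_k}(u_1+\dots+u_k)^{q-k}\,du. \tag{6}$$
The integral converges because $q>0$. To prove (6), apply the differences at a point $y>0$ and let $y\downarrow0$.

**Lemma 2.** *Let $q$ be complex with $\gamma=\operatorname{Re}q>0$. With $C$ locally bounded in $q$,*
$$|K_q(x)|\le C\prod_j|x_j|^{\gamma/k}\quad(\gamma\le k),\qquad |K_q(x)|\le C\prod_j|x_j|\sum_j|x_j|^{\gamma-k}\quad(\gamma>k).$$

*Proof.* If $\gamma>k$, use $|f^{(k)}(y)|\le C|y|^{\gamma-k}$.

Otherwise let $r=\lceil\gamma\rceil$ and $\beta=\gamma-r+1\in(0,1]$. Then $f^{(r-1)}$ is a multiple of $g(y)=|y|^z(\operatorname{sgn}y)^{r-1}$, where $\operatorname{Re}z=\beta$. We have
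$$|g(y)-g(y')|\le(4+|z|)|y-y'|^\beta .$$
This is immediate if $|y-y'|\ge\max(|y|,|y'|)/2$, and follows by integrating $g'$ otherwise.

Order the variables so that $|x_1|\le\dots\le|x_k|$. Then
$$\|\Delta_{x_1}\cdots\Delta_{x_r}f\|_\infty\le C|x_1|\cdots|x_{r-1}||x_r|^\beta .$$
Each further difference costs a factor 2. Moving exponents from smaller to larger variables bounds the product by $\prod|x_j|^{\gamma/k}$. ∎

For real $q$, therefore, $|K_q|$ is bounded by a constant times a sum of monomials of degree $q$. Every exponent in them is at most $p$, and any two exponents add up to at most $w$.

**Lemma 3.** *Assume (A1) and (A2).*

*(a) $(B_1,\dots,B_k)/b_t$ converges in distribution to a vector $\mathbf Y$ of independent copies of $Y$, and $Y$ is strictly stable with index $1/H$.*

*(b) $E|T_t|^r\le Cb_t^r$ for $0<r<\alpha$.*

*(c) Let $\alpha>2$, $\theta\ge\alpha$ and $u\le t$. For small $\varepsilon>0$ and $y=n^{1/\alpha+\varepsilon}$,*
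$$E\big[|T_u|^\theta;\ \max_{j\le u}|X_j|\le y\big]\le C\big(t^{\theta/2}+n^{s-1+\theta/\alpha+O(\varepsilon)}\big).$$

*Proof.* (a) Deleting the last $\lceil\sqrt t\rceil$ terms of each block changes it by $o_P(b_t)$. Lemma 1(b) then gives asymptotic independence. Since $b_{kt}/b_t\to k^H$, the sum of $k$ independent copies of $Y$ has the law of $k^HY$.

(b) For $\alpha>2$, use Lemma 1(a) and Lyapunov's inequality. Let $\alpha\le2$. For every finite index set $A$ and every $r<\alpha$,
$$E\Big|\sum_{j\in A}X_j\Big|^r\le C|A|. \tag{7}$$
This follows from subadditivity if $r\le1$ and from Lemma 1(a) otherwise.

Fix $r<r_1<r_2<\alpha$, and choose $\Lambda$ with $\Lambda H(r_2-r_1)\ge1$. Let $\ell=\lceil\sqrt t\rceil$, $1\le L\le t^\Lambda$ and $u=L(t+\ell)$. Split $T_u$ into $L$ blocks of length $t$ and $L$ gaps of length $\ell$. By (7) with an exponent close to $\alpha$, the gaps sum to $o_P(b_u)$, uniformly in $L$.

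The sum of the $L$ blocks, divided by $b_u$, is therefore uniformly tight. Its characteristic function has modulus at least $3/4$ on a fixed interval $[-v_0,v_0]$. Let $\varphi_t$ be the characteristic function of $T_t$. Since $La(\ell)\to0$, Lemma 1(b) gives $|\varphi_t(v/b_u)|^L\ge1/2$ on this interval for large $t$. Hence
$$1-|\varphi_t(v/b_u)|^2\le2/L,\qquad |v|\le v_0 .$$

The truncation inequality gives $P(|T_t-T_t'|>2b_u/v_0)\le4/L$ for an independent copy $T_t'$. The medians of $T_t$ are $O(b_t)$, so $P(|T_t|>Cb_u)\le8/L$. Potter's bound $b_u\le CL^{1/r_1}b_t$ now yields
$$P(|T_t|>xb_t)\le Cx^{-r_1},\qquad 1\le x\le t^{\Lambda H}.$$
For larger $x$, (7) bounds this probability by $Ctx^{-r_2}\le Cx^{-r_1}$. Integrating proves (b).

(c) Let $X_j'=X_j\mathbf 1\{|X_j|\le y\}$. Since $E|X_1|^{1+\alpha/2}<\infty$, we have $u|EX_1'|\le Cty^{-\alpha/2}\le C\sqrt t$. Also
$$\|X_1'\|_{\theta+\varepsilon}^\theta\le Cy^{\theta-\alpha+2\varepsilon},\qquad \|X_1'\|_{2+\varepsilon}\le C.$$
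Apply Lemma 1(a) to $X_j'-EX_j'$. ∎

**Lemma 4.** *If $p<\alpha$ or $\alpha\ge2$, then $K_q(\mathbf Y)$ is integrable with mean $M_k(q)$. This mean is not zero for regular $q$.*

*Proof.* Whenever $E|Y|^q<\infty$, strict stability gives $E|\mathbf Y_A|^q=|A|^{qH}M(q)$, and the formula follows. This settles $\alpha\ge2$.

Let $\alpha<2$. On compact subsets of the strip $0<\operatorname{Re}q<\min(k\alpha,\alpha+k-1)$, Lemma 2 bounds $|K_q(\mathbf Y)|$ by $C\prod(1+|Y_j|)^{p'}$ for some $p'<\alpha$. So $EK_q(\mathbf Y)$ is analytic in the strip. It agrees with $M_k$ on $(0,\alpha)$, and hence throughout.

For the last claim, put $z=qH$. The sum defining $M_k$ is $K_z(1,\dots,1)$. By (6),
$$\Gamma(1-z)K_z(1,\dots,1)=(-1)^{k-1}z\,\Gamma(k-z)\int_{[0,1]^k}(u_1+\dots+u_k)^{z-k}\,du\neq0 .$$
This is finite, because $z<k$ if $\alpha<2$, and $z=q/2$ is not an integer if $\alpha\ge2$. The other factors of (1) do not vanish at regular $q$. ∎

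**Proof of Theorem 1.** Take $k=2$, so that $p<\alpha$, and fix $r\in(1,2]$ with $rp<\alpha$. Put
$$W_t=|T_t|^q-\sum_{j\le t}|X_j|^q .$$
Split the block into parts of lengths $t'=\lfloor t/2\rfloor$ and $t''=\lceil t/2\rceil$, with sums $T'$ and $T''$. Then
$$W_t=K_q(T',T'')+W'+W'', \tag{8}$$
where $W'$ and $W''$ have the laws of $W_{t'}$ and $W_{t''}$.

Lemmas 2 and 3(b), with independence, give $\|K_q(T',T'')\|_r\le Cb_t^q$. Since $qH>1$,
$$(b_{t'}^q+b_{t''}^q)/b_t^q\to\kappa:=2^{1-qH}<1 .$$
As $W_1=0$, induction in (8) shows that $\|W_t\|_r/b_t^q$ is bounded.

By uniform integrability and Lemma 4,
$$EK_q(T',T'')/b_t^q\to2^{-qH}M_2(q)=(1-\kappa)M(q).$$
The bounded sequence $e_t=EW_t/b_t^q-M(q)$ thus satisfies $e_t=\frac\kappa2(e_{t'}+e_{t''})+o(1)$. Hence $\limsup|e_t|\le\kappa\limsup|e_t|$, and $e_t\to0$.

Let $m=\lfloor n/t\rfloor$ and $V_u=\sum_{j\le u}|X_j|^q$. The difference $S_q(n,t)-V_{mt}/m$ is an average of $m$ independent copies of $W_t$. By the inequality of von Bahr and Esseen (1965), it equals $(M(q)+o_P(1))b_t^q$.

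Finally,
$$|V_{mt}/m-tV_n/n|\le V_n/m^2+(V_n-V_{mt})/m .$$
Subadditivity of powers below $\alpha/q$ gives $V_u=O_P(u^{q/\alpha+\varepsilon})$ for every $\varepsilon>0$. Since $q<2\alpha$ and $m=n^{1-s+o(1)}$, the right side is $o_P(b_t^q)$. ∎

**Proof of Theorem 2.** Let $\mathbf B_i$ be the $i$-th group of $k$ block sums, divided by $b_t$. For bounded continuous $g$, the average $m^{-1}\sum g(\mathbf B_i)$ has variance $O(1/m)$ by mixing. By Lemma 3(a), it tends to $Eg(\mathbf Y)$ in probability.

Apply this to $K_q$ multiplied by a continuous cutoff that equals one on the ball of radius $\Lambda$. The remaining part of $K_q$ is at most $C\Lambda^{-\eta}|K_q(x)|\sum_j|x_j|^\eta$, for any $\eta>0$. By Lemmas 2 and 4, we may let $\Lambda\to\infty$ once we have shown that
$$\frac1m\sum_{i=1}^m\prod_{j=1}^k|\mathbf B_{ij}|^{\theta_j}=O_P(1). \tag{9}$$
Here $(\theta_j)$ is an exponent vector from Lemma 2 with one entry raised by $\eta$.

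The inequalities (3) and (4) are strict, are linear in $p$ and $w$ respectively, and hold when these are zero. For small $\eta$ we therefore have
$$s-1+\theta_j/\alpha<s\theta_jH, \tag{10}$$
and, when (4) is assumed,
$$(1-s)(v/\alpha-1)_+<svH\quad\text{for } v=\theta_j+\theta_{j+1}. \tag{11}$$

Fix a small $\varepsilon>0$. With probability tending to one, all $n$ observations are at most $y=n^{1/\alpha+\varepsilon}$ in absolute value. Call $|Z/b_t|^{\theta_j}$ a *single factor* if $Z$ is a sum of at most $t$ consecutive observations. Multiply each single factor by the indicator that its observations obey the bound $y$.

The resulting expectation is $O(1)$. This follows from Lemma 3(b) if $\theta_j<\alpha$. Otherwise (10) forces $\alpha>2$, and it follows from Lemma 3(c). For independent data, or for $k=1$, Markov's inequality now proves (9).

In the remaining case, cut each block into a left strip, a core and a right strip, the strips having length $\ell=\lfloor n^\varepsilon\rfloor$. The product in (9) is at most a constant times a sum of $3^k$ products, each using one piece from every block.

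Two chosen pieces are at distance less than $\ell$ only if they are the right strip of one block and the left strip of the next. Combine two such pieces into a *pair factor*. Each product then consists of single and pair factors at mutual distances at least $\ell$.

The strips contain at most $2km\ell$ observations. With probability tending to one, they are all at most $y'=(m\ell)^{1/\alpha+\varepsilon}$ in absolute value. With the corresponding indicator, a pair factor of total exponent $v$ has expectation at most
$$2\ell^{v+1}b_t^{-v}E\big[|X_1|^v;\ |X_1|\le y'\big]\le n^{(1-s)(v/\alpha-1)_+-svH+O(\varepsilon)} .$$
By (11), this tends to zero for small $\varepsilon$.

All truncated factors are bounded by a fixed power of $n$, while $a(\ell)$ decays faster than every power of $n$. By Lemma 1(b), the expectation of each truncated product is the product of the expectations plus $o(1)$. It is therefore bounded, and (9) follows. ∎

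**Lemma 5.** *Let the data be independent and satisfy (A1) and (A2). Let $q$ be a non-integer with $\rho_k\ge sqH$, and let*
$$\Phi(x)=\sum_{A\subset\{1,\dots,d\}}c_A|x_A|^q .$$
*Suppose that some set of $k$ indices lies in exactly one $A$ with $c_A\ne0$. Then, for every $\varepsilon>0$, the average of $\Phi$ over $m=\lfloor n/(dt)\rfloor$ disjoint groups of $d$ blocks exceeds $n^{\rho_k-\varepsilon}$ in absolute value with probability tending to one.*

*Proof.* We may take the $k$ indices to be $1,\dots,k$. Let $A$ be the set containing them, and put $\xi=\Phi(B_1,\dots,B_d)$.

Let $B_1',\dots,B_k'$ be independent copies of the first $k$ blocks. Form the alternating sum of $\Phi$ over the $2^k$ ways of replacing some $B_j$ by $B_j'$. Only the term indexed by $A$ survives. The sum equals $c_A\Psi$, where
$$\Psi=\Delta_{h_1}\cdots\Delta_{h_k}f(y),\qquad h_j=B_j-B_j',\qquad y=\sum_{j\le k}B_j'+\sum_{j\in A,\,j>k}B_j .$$
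Each of the $2^k$ terms has the law of $\xi$, so
$$P(|\xi|\ge2^{-k}|c_A|x)\ge2^{-k}P(|\Psi|\ge x). \tag{12}$$

Let $z=n^\beta$ with $\beta>sH$. For a suitable sign $\sigma=\sigma_n$, regular variation gives
$$\pi_1:=P(z<\sigma X_1\le2z)\ge c\bar F(z).$$
Apply Bonferroni's inequality to the events $\{z<\sigma X_j\le2z,\ |T_t-X_j|\le z/2\}$, $j\le t$. Since $t\pi_1\to0$ and $b_t=o(z)$, we obtain
$$P(z/2\le\sigma B_1\le3z)\ge t\pi_1/2\ge n^{s-\alpha\beta-o(1)}. \tag{13}$$

The hypothesis $\rho_k\ge sqH$ reads $p(1/\alpha-sH)\ge1-s$. In particular $1/\alpha>sH$. Fix a small $\delta>0$.

*Case $q>k$.* Take $\beta=1/\alpha-\delta$. Require the event in (13), all other $B_j$ and all $B_j'$ to be at most $Cb_t$ in absolute value, and $|h_j|\ge cb_t$ for $2\le j\le k$. As $Y$ is nondegenerate, this has probability at least $n^{s-1+\alpha\delta-o(1)}$. On this event,
$$\Psi=\Delta_{h_2}\cdots\Delta_{h_k}f(y+h_1)+O(b_t^q).$$
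Near $y+h_1$, the derivative $f^{(k-1)}$ has constant sign and is of order $z^p$. Hence $|\Psi|\ge x_n:=cz^pb_t^{k-1}$.

*Case $q<k$.* Now $p<1$, and the hypothesis forces $\alpha<1$, so $H=1/\alpha$. Take
$$\beta=\frac1\alpha\Big(s+\frac{1-s}k\Big)-\delta .$$
Require $z/2\le\sigma B_j\le3z$ for all $j\le k$, and all remaining variables to be at most $Cb_t$ in absolute value. By (13), this has probability at least $n^{s-1+k\alpha\delta-o(1)}$. On this event,
$$\Psi/z^q=K_q(B_1/z,\dots,B_k/z)+o(1)$$
uniformly. By (6), $K_q$ is bounded away from zero on $\pm[1/2,3]^k$. Hence $|\Psi|\ge x_n:=cz^q$.

In both cases $x_n/m=n^{\rho_k-O(\delta)}$ and $mP(|\Psi|\ge x_n)\to\infty$. Also $\xi=O_P(b_t^q)=o_P(x_n)$. The claim follows from (12) and Lemma 1(c). ∎

**Proof of Theorem 3.** (a) If (3) holds, use Theorem 2 and Lemma 4. Otherwise Lemma 5 gives the lower bound $\rho_k$, and it remains to prove the upper bound.

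Let $\alpha\le2$, so that $p\ge\alpha$. For $\kappa<\alpha/p$, Lemmas 2 and 3(b) give $E|K_q(B_1,\dots,B_k)|^\kappa\le Cb_t^{q\kappa}$. Since $\kappa<1$, subadditivity yields
$$D_{k,q}=O_P(m^{1/\kappa-1}b_t^q).$$
As $\kappa\uparrow\alpha/p$, the exponent tends to $(1-s)(p/\alpha-1)+sq/\alpha=\rho_k$.

Let $\alpha>2$. The failure of (3) means $sp/2\le s-1+p/\alpha$, which implies $p>\alpha$ and $q>k$. Restrict to the event that all observations are at most $n^{1/\alpha+\varepsilon}$ in absolute value. By Lemma 3, each monomial $|B_1|^p|B_2|\cdots|B_k|$ then has expectation at most
$$n^{s-1+p/\alpha+(k-1)s/2+O(\varepsilon)}=n^{\rho_k+O(\varepsilon)} .$$
Markov's inequality completes the proof of (a).

(b) We have $\rho_k-sqH=s-1+p(1/\alpha-sH)$. Here $1/\alpha>sH$, and $p$ decreases with $k$. So $\rho_{k'}\ge\rho_k$ for $k'\le k$. Apply Lemma 5 to a maximal set $A$ with $c_A\neq0$, with $k'=|A|$.

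(c) We may assume $c_J\ne0$, since trailing zero coefficients play no role. The statistic is an average of a function $\Phi$ over groups of blocks, and the sets $A$ in $\Phi$ are intervals of length at most $J$. Only one of them contains both $1$ and $J$. Apply Lemma 5 with $k=2$, or with $k=1$ if $J=1$. ∎

**Proof of Theorem 4.** (a) If $k\ge2Hq$, then $q\le k$ and $p=q/k<\alpha$. For $k\ge2$, also $w=2q/k\le\alpha$. Theorem 2 thus applies for every $s$, with a nonzero limit. Each regression point tends to $sqH$, and the slope tends to $qH$.

(b) By Theorem 3(a), the slope tends to the least squares slope of $R_\alpha(p,s)+s(q-p)H$ on the grid. As $N\to\infty$, its Riemann sums converge to $\tau(p)+(q-p)H$. ∎

**Proof for Example 2.** The $i$-th summand of $D_{2,q}$ is $K_q(U_i+\eta_i,V_i+\eta_i)$, where $\eta_i=\xi_{(2i-1)t}$. The variables $U_i$ and $V_i$ involve none of the $\eta$'s.

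Condition on all other innovations, which makes the summands independent. For large $C$, with probability tending to one, at least $m/2$ groups have $|U_i|,|V_i|\le Cb_t$.

Put $z=n^{(1-s)/\alpha-\delta}$. The reversed inequality (4) gives $b_t=o(z)$ for small $\delta$. In each of the groups just selected, the summand is $O(b_t^q)$ with probability at least $1/2$. It is at least $cz^q$ in absolute value when $|\eta_i|>z$, because $K_q(1,1)=2^q-2\ne0$.

Since $mP(|\eta_1|>z)\to\infty$, Lemma 1(c) gives
$$|D_{2,q}|\ge n^{(1-s)(q/\alpha-1)-O(\delta)}$$
with probability tending to one. For small $\delta$, this is of larger order than $b_t^q$. ∎

**Proof for Example 3.** We follow the standard argument for $k=1$ (Ossiander and Waymire, 2000). Let $m=2^l$. Each group of blocks is a dyadic interval $I$ of generation $l$. Let $Q_I$ be the product of the weights leading to $I$. By homogeneity of $K_q$,
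$$m^{\zeta(q)}D_{k,q}(n,t)=\sum_I\pi_I\xi_I,\qquad \pi_I=2^{-l}Q_I^q/(EW^q)^l .$$
The $\xi_I$ are i.i.d. and independent of the $\pi_I$. Each has the law of $K_q$ evaluated at the $\mu$-masses of the $k$ equal parts of $[0,1]$. These masses are positive, so $\xi_I$ is nonzero with constant sign, by (6).

We use two facts from Kahane and Peyrière (1976). First, $\sum_I\pi_I$ converges almost surely to a positive limit $Z$, because $vq^2<2\ln2$. Second, $\mu([0,1])$ has moments of all positive orders below $2\ln2/v$. This bound exceeds $q$, so $E|\xi_I|^r<\infty$ for some $r>1$.

For $r>1$ close to one, the von Bahr–Esseen inequality gives
$$E\Big|\sum_I\pi_I(\xi_I-E\xi_I)\Big|^r\le C\big(2^{1-r}e^{vq^2r(r-1)/2}\big)^l\to0 .$$
Hence $m^{\zeta(q)}D_{k,q}(n,t)\to Z\,E\xi_I\neq0$ in probability. Doubling $t$ halves $m$ and leaves this limit unchanged, which proves the claim. ∎
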